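# Pinwheel density near π from local coupling among many cortical maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that purely local interactions among cortical feature maps can make a non-crystalline orientation preference (OP) map optimal. We study Swift-Hohenberg models of one OP map and many scalar maps with a common wavelength, coupled in pairs by quartic product and gradient energies. For any prescribed accuracy and sufficiently many maps, there is an open set of couplings for which, near threshold, the OP map of every ground state has the local statistics of the Gaussian random wave to that accuracy. Its pinwheel density, counted at a fixed small resolution, is then as close to π as desired. Many maps are necessary: for any coercive quartic energy in $N$ real fields and their gradients, the ground states reduce at threshold to at most $18N^2$ plane waves. With further local gradient terms we obtain models whose ground states are aperiodic, and equally close to the Gaussian wave, at every distance from threshold.

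---

Orientation columns in the primary visual cortex are arranged around point singularities called pinwheels [1]. Their layout has a typical spacing $\Lambda$ but does not repeat, and in several distantly related mammals the number of pinwheels per $\Lambda^2$ is close to $\pi$ [2]. In many models of an isolated OP map, pinwheels annihilate [3]. Aperiodic optima with a density near $\pi$ have been obtained from long-range suppressive interactions [2,4,5]. Aperiodic optima of the elastic network have been traced to such interactions as well [6].

Reichl, Löwel and Wolf [7] found that local coupling to a patchy ocular dominance map also stabilizes pinwheels, but only as crystals, with densities of about 3.5 and 5.2. They suggested that coupling among many maps might account for the non-crystalline layout. Reichl et al. [8] then classified the local coupling energies and asked whether geometric frustration between maps can reproduce the observed design. None of the models they examined did. Simulations with up to four maps again gave periodic optima, which suggested that the joint optimization of individually periodic maps cannot by itself explain the data [9]. Local models of quasipatterns in other settings use several length scales or higher-derivative nonlinearities [10].

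Here we prove that local inter-map coupling is sufficient. The model has a single wavelength, and its couplings are the two lowest-order representative energies of [8], with positive coefficients. We also prove that, near threshold and for quartic energies, the effect requires many maps. Energies are compared among all configurations of the plane, with no restriction to a lattice or to a finite set of modes.

We describe the OP map by a complex field $u_0=z$, whose zeros are the pinwheel centers, and the other features by real fields $u_1,\dots,u_M$. There are $N=M+2$ real components. In units with $\Lambda=2\pi$ the energy density is

$$
\sum_{i}\Big(|(1+\Delta)u_i-\sqrt r\,\gamma_i|^2-r\lambda_i|u_i|^2+\tfrac12|u_i|^4\Big)+\sum_{i<j}\Big(\alpha_{ij}|u_i|^2|u_j|^2+\beta_{ij}|\nabla u_i\cdot\nabla u_j|^2\Big). \tag{1}
$$

Here $r>0$ is the distance from threshold, $\lambda_i>0$, $\alpha_{ij},\beta_{ij}\ge0$, and the $\gamma_i$ are biases, with $\gamma_0=0$. The gradient term favors perpendicular contours and is the case $m=1$ of the coupling $|\nabla z\cdot\nabla o|^{2m}$ of [7]. Without coupling, each map has the single-map energy used in [7], and the OP energy is minimized by pinwheel-free stripes.

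Substituting $u=\sqrt r\,(\gamma+U)$ and dividing by $r^2$ turns (1) into

$$
e_r=r^{-1}|(1+\Delta)U|^2+P(U,\nabla U). \tag{2}
$$

From now on $z$ denotes the rescaled OP field. We call any real polynomial $P(U,\nabla U)$ of degree four *admissible* if $P\ge c|U|^4-C$ for some $c,C>0$. The polynomials arising from (1) are admissible, locally uniformly in the parameters.

The *mean energy* of $U\in H^2_{\rm loc}$ is the upper limit, as $R\to\infty$, of the average of $e_r$ over the disc $B_R$. A *ground state* is a field of least mean energy. A *spatial law* of $U$ is a weak limit point of the law of $U(\cdot+y)$, with $y$ uniform in $B_R$ and $R\to\infty$. It records the statistics seen in a randomly placed window. We take laws of $U$ on $W^{1,4}_{\rm loc}$, and laws of $z$ on $C(\mathbb R^2,\mathbb C)$ with locally uniform convergence.

Let $\mathcal G$ be the law of the Gaussian random wave. Its real and imaginary parts are independent centered Gaussian fields with covariance $\frac12J_0(|x-x'|)$. Its zeros are almost surely nondegenerate and have intensity $1/4\pi$ [11], which is $\pi$ per $\Lambda^2$.

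**Theorem 1.** *Let $\mathcal N$ be any weak neighborhood of $\mathcal G$. For every sufficiently large $M$ there are $r_0>0$ and a nonempty open set of parameters $(\lambda,\gamma,\alpha,\beta)$ in (1) with the following property. For these parameters and $r<r_0$, all spatial laws of $z$ lie in $\mathcal N$, in every ground state. The same holds for every field whose mean energy in (2) is within $r_0$ of the minimum. The open set contains models with $\gamma=0$.*

**Theorem 2.** *Let $P$ be any admissible polynomial in $N$ real fields. Every weak limit, as $r\to0$, of spatial laws of ground states is carried by sums of at most $18N^2$ plane waves. There is a neighborhood of $\mathcal G$, depending only on $N$, that contains the law of $z$ under no such limit.*

For the third result we use more of the quartic terms listed in [8]. We allow $(\nabla u_i\cdot\nabla u_j)^2$ and $|\nabla u_i|^2|\nabla u_j|^2$ between scalar maps, with either sign and including $i=j$, and arbitrary positive coefficients of $|u_i|^4$.

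**Theorem 3.** *For every $\mathcal N$ there is an admissible $P$ in this larger class such that, for every $r>0$ and every ground state of (2), all spatial laws of $z$ lie in $\mathcal N$ and are carried by quasiperiodic fields. Moreover, $z$ has no nonzero period.*

To translate these statements into pinwheel counts, fix a resolution $h>0$. Let $\rho_h^+$ be $\Lambda^2/(\pi h^2)$ times the upper area density of the points $y$ for which $z$ vanishes somewhere in $\overline{B_h(y)}$. Let $\rho_h^-$ be the same multiple of the lower area density of the points for which $z$ is nonzero on $\partial B_h(y)$ and has winding number $\pm1$ there. For nondegenerate zeros more than $2h$ apart, these are the usual upper and lower pinwheel densities.

**Corollary.** *Given $\eta,L>0$ and any sufficiently small $h$, one can choose $\mathcal N$ in Theorems 1 and 3 so that every ground state satisfies*

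$$
\pi-\eta\le\rho_h^-\le\rho_h^+\le\pi+\eta
$$

*and $z$ has no nonzero period of length at most $L$.*

*Proof.* The event defining $\rho_h^+$ is closed, and its $\mathcal G$-probability is at most $\pi h^2/4\pi$. The event defining $\rho_h^-$ is open. Its probability is at least $\pi h^2$ times the intensity of zeros with no other zero within $2h$, and this intensity increases to $1/4\pi$ as $h\to0$.

A field with a period of length at most $L$ has one of length in $[L/2,L]$. Such fields form a closed set. It is $\mathcal G$-null, because almost every Gaussian wave has spatial autocorrelation $J_0$, which is less than 1 away from the origin. The portmanteau theorem gives all three claims. ∎

We first reduce the problem to the critical circle. Let $\mathcal M$ be the set of translation invariant laws carried by solutions of $(1+\Delta)U=0$ with $\mathbb E|U(0)|^4<\infty$, and put

$$
F_P(\mu)=\mathbb E_\mu P(U(0),\nabla U(0)).
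$$

Interior elliptic estimates bound the fourth moment of each derivative by a multiple of $\mathbb E|U(0)|^4$. Thus $F_P$ is finite. It is lower semicontinuous when $P$ is bounded below, and it has compact sublevel sets when $P$ is admissible.

**Lemma 1.** *Ground states exist for admissible $P$ and all $r>0$. Let $P_l\to P$ be admissible with common constants, let $r_l\to0$, and let $U_l$ have mean energy within $o(1)$ of the minimum for $(P_l,r_l)$. Then any spatial laws $\mu_l$ of $U_l$ form a tight sequence, and every limit point minimizes $F_P$ on $\mathcal M$.*

*Proof.* Let $\nu\in\mathcal M$. By the ergodic theorem, some realization of $\nu$ has mean energy at most $F_{P_l}(\nu)$. The mean energy of $U_l$ is therefore at most $F_P(\nu)+o(1)$. In particular, the means of $|U_l|^4$ and $r_l^{-1}|(1+\Delta)U_l|^2$ are bounded.

Interior estimates now bound the mean squared $H^2$ norm of the translates of $U_l$ on each disc. Since $H^2$ embeds compactly in $W^{1,4}$ on discs, spatial laws exist and are tight. They are translation invariant.

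On $W^{1,4}_{\rm loc}$ the functional $\int_{B_1}|(1+\Delta)U|^2$ is lower semicontinuous. The functional $\int_{B_1}P$ is bounded below and jointly continuous in $U$ and $P$. By Fatou's lemma for weak convergence, every limit point $\mu$ lies in $\mathcal M$ and satisfies $F_P(\mu)\le F_P(\nu)$.

At fixed $r$, the same compactness applied to a minimizing sequence gives an invariant law whose expected energy is at most the infimum. By the ergodic theorem, one of its realizations is a ground state. ∎

Laws in $\mathcal M$ may have continuous spectrum, so the usual amplitude expansion needs a replacement. Let $\mu\in\mathcal M$ be ergodic, and let $\Pi(S)$, $S\subset\mathbb R^2$, be the spectral projections of the translation group on $L^2(\mu)$. Put $Y=(U(0),\nabla U(0))$. This vector is centered, and we write $Q$ for its covariance.

A *star* is a set of six unit vectors related by rotations through $60^\circ$. It is *active* if $Y_s=\Pi(s)Y\ne0$. Let $P^{(d)}$ be the homogeneous part of $P$ of degree $d$. Let $\Phi(Q)$ be the expectation of $P$ for a centered Gaussian vector of covariance $Q$.

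**Lemma 2.** *For admissible $P$ and ergodic $\mu\in\mathcal M$,*

$$
F_P(\mu)=\Phi(Q)+\sum_{s\ \rm active}(c_s-q_s), \tag{3}
$$

*where*

$$
c_s=\mathbb E P^{(3)}(Y_s),\qquad q_s=\sum_{\{\pm k\}\subset s}\mathbb E P^{(4)}\big(\Pi(\{\pm k\})Y\big)>0 .
$$

*Proof. Step 1: an $L^4$ bound.* We prove an ergodic version of Zygmund's inequality, using the square function argument of Fefferman and Córdoba [12].

Almost every $U$ is tempered, so its Fourier transform is a distribution on the circle $k=(\cos\theta,\sin\theta)$. Multiplying this distribution by a smooth function of $\theta$ amounts to convolving $U$ with a Schwartz function. Let $H\subset L^4(\mu)$ be the complex span of the components of the fields obtained in this way. It contains the components of $Y$. We claim that

$$
\|f\|_4\le C\|f\|_2\qquad(f\in H). \tag{4}
$$

By a partition of unity we may assume that $f$ has spectrum in a quarter circle. Choose a smooth even $\chi\ge0$ supported in $[-1,1]$ with $\int\chi=1$. For small $\sigma$, let $f_t$ be obtained from $f$ with the multiplier $\chi((\theta-t)/\sigma)$. Let $C_t$ be the part of the quarter circle within angle $\sigma$ of $t$. Then

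$$
f^2=\iint f_tf_{t'}\,\frac{dt\,dt'}{\sigma^2},
$$

and $f_tf_{t'}$ has spectrum in $C_t+C_{t'}$.

A nonzero sum of two unit vectors determines the unordered pair. Each frequency therefore lies in $C_t+C_{t'}$ only for a set of $(t,t')$ of area at most $8\sigma^2$. Pair $f^2$ with $g\in L^2$, insert $\Pi(C_t+C_{t'})$ in front of $g$, and apply Cauchy-Schwarz. This gives

$$
\|f^2\|_2^2\le8\iint\|f_tf_{t'}\|_2^2\,\frac{dt\,dt'}{\sigma^2}=8\,\mathbb E\,\Xi_\sigma^2,\qquad \Xi_\sigma=\int|f_t|^2\,\frac{dt}{\sigma}.
$$

As a quadratic expression in $f$, $\Xi_\sigma$ has symbol $(\chi*\chi)((\theta-\theta')/\sigma)$. This symbol is even in $\theta-\theta'$, so it equals $\omega_\sigma(k-k')$ for a smooth radial function $\omega_\sigma$. The function $\omega_\sigma$ is supported in $\overline{B_{2\sigma}}$ and bounded by $\omega_\sigma(0)=\int\chi^2$. Hence $\Xi_\sigma$ is the Fourier multiplier $\omega_\sigma$ applied to $|f|^2\in L^2$.

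By ergodicity, $\Pi(\{0\})$ is the expectation. Thus $\Xi_\sigma\to(\int\chi^2)\,\mathbb E|f|^2$ in $L^2$ as $\sigma\to0$, which proves (4). The bound extends to the $L^2$ closure of $H$, which is invariant under every $\Pi(S)$.

*Step 2: splitting the cumulants.* Partition the circle into finitely many Borel sets $S_a=-S_a$. We show that the fourth cumulant tensor of $Y$ is the sum of those of the $\Pi(S_a)Y$.

Let $f_1,\dots,f_4$ be components of these projections, with labels $a_1,\dots,a_4$ not all equal. By (4) and inner regularity we may replace each $S_a$ by a compact symmetric subset. Four unit vectors with sum zero form two antipodal pairs. If the labels cannot be split into two equal pairs, the fourth moment and all products of two covariances therefore vanish.

Otherwise, say, $a_1=a_2\ne a_3=a_4$. The symmetric sets $S_{a_1}+S_{a_1}$ and $S_{a_3}+S_{a_3}$ meet only at 0. Ergodicity gives $\mathbb Ef_1f_2f_3f_4=\mathbb Ef_1f_2\,\mathbb Ef_3f_4$, and the cumulant vanishes again.

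Three unit vectors with sum zero belong to one star. So the third cumulant splits in the same way whenever the $S_a$ are unions of stars.

*Step 3: removing the continuous spectrum.* Give a set $S$ the mass $\mathbb E|\Pi(S)Y|^2$. For $\tau>0$, separate finitely many active stars and divide the rest of the circle into finitely many unions of stars, each of mass at most $\tau$. By (4), these pieces contribute $O(\sqrt\tau)$ in total to the third cumulant and $O(\tau)$ to the fourth. Letting $\tau\to0$, the third cumulant is a sum over active stars. By Step 2, the fourth is a sum over their antipodal pairs.

In an ergodic system, eigenfunctions with the same eigenvalue are proportional and have constant modulus. Hence $Z=\Pi(\{\pm k\})Y$ has the form $\operatorname{Re}(e^{i\psi}B)$, with $B$ deterministic and $\psi$ uniform. The Gaussian vector of the same covariance is $\sqrt\xi\,Z$, where $\xi$ is an independent exponential variable of mean one. Since $\mathbb E\xi^2=2$, the fourth cumulant of $Z$ contributes $-\mathbb EP^{(4)}(Z)$ to $F_P$.

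Expanding $\mathbb EP(Y)$ in cumulants gives (3). Finally, admissibility implies $P^{(4)}\ge c|U|^4$, so $q_s>0$. ∎

**Proposition.** *For admissible $P$, every minimizer of $F_P$ on $\mathcal M$ is carried by sums of at most $18N^2$ plane waves.*

*Proof.* Almost every ergodic component of a minimizer is a minimizer, so let $\mu$ be ergodic. Split $U=U_c+\sum_sU_s$ into its continuous part and its active stars. Correspondingly $Q=Q_c+\sum_sQ_s$.

Suppose $U_c\neq0$. Diagonalize the density of its matrix spectral measure with respect to the trace. This writes $Q_c$ as a positive integral of covariances of single waves $\operatorname{Re}(Ae^{i(k\cdot x+\psi)})$, with $|A|=|k|=1$ and $\psi$ uniform. These covariances form a compact set. By Carathéodory's theorem, $Q_c$ is a finite sum of covariances of nonzero single waves.

Replace $U_c$ by these waves, with phases independent of each other and of $U$. The new law lies in $\mathcal M$ and has the same $Q$. Cumulants of independent summands add, and a single wave has no third cumulant. Each new wave therefore adds a strictly negative term to (3). This contradicts minimality, so $U_c=0$.

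Reversing the sign of one $U_s$ changes only the sign of $c_s$ in (3). Hence $c_s\le0$ for every $s$.

Suppose that $\sum b_sQ_s=0$ is a nontrivial finite linear relation. For small $|t|$, multiply each $U_s$ involved by $(1+tb_s)^{1/2}$. This preserves $Q$ and changes the corresponding terms of (3) to

$$
\sum_s\big[c_s(1+tb_s)^{3/2}-q_s(1+tb_s)^2\big].
$$

This function is strictly concave and cannot have a minimum at $t=0$. The $Q_s$ are thus linearly independent.

By stationarity and the Helmholtz equation, each $Q_s$ is determined linearly by five matrices. Three are symmetric, namely $\mathbb E\,UU^T$, $\mathbb E\,\partial_1U\partial_1U^T$ and $\mathbb E\,\partial_1U\partial_2U^T$. Two are antisymmetric, namely $\mathbb E\,U\partial_1U^T$ and $\mathbb E\,U\partial_2U^T$. There are therefore at most $(5N^2+N)/2\le3N^2$ active stars, each with six wave vectors. ∎

*Proof of Theorem 2.* The first claim follows from Lemma 1 and the Proposition. A sum of at most $d=18N^2$ plane waves satisfies

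$$
\det\big[z(a+b,0)\big]_{a,b=0}^{d}=0 .
$$

This condition defines a closed set of fields, so the laws carried by it form a weakly closed set. Under $\mathcal G$ the values $z(0,0),\dots,z(2d,0)$ have a joint density, and the determinant is almost surely nonzero. ∎

We now construct the models of Theorem 1. Let $n\ge7$ be prime. Split $\{1,\dots,n\}$ into $I_1=\{j\equiv1,2 \bmod 4\}$ and its complement $I_2$. Their sizes are $n_1=(n+1)/2$ and $n_2=(n-1)/2$. We use $2n-2$ scalar maps, grouped as $o\in\mathbb R^n$, $v\in\mathbb R^{n_1-1}$ and $w\in\mathbb R^{n_2-1}$. With $o_{n+1}=o_1$, set

$$
\begin{aligned}
T_0&=\sum_j\big(o_j^2-\tfrac34\big)^2+\big(|z|^2+|v|^2+|w|^2+|o|^2-n\big)^2,\\
T_1&=\sum_j(\nabla o_j\cdot\nabla o_{j+1})^2,\\
T_2&=|v|^2\sum_{j\in I_1}o_j^2+|w|^2\sum_{j\in I_2}o_j^2+|z|^2\big(|v|^2+|w|^2\big),\\
P&=\tfrac12\,(T_0+\epsilon T_1+\epsilon\delta T_2).
\end{aligned} \tag{5}
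$$

The term $T_0$ favors a spatially uniform total selectivity, in the spirit of uniform coverage [13]. The term $T_1$ asks neighbors on a ring of maps to be perpendicular, which is frustrated because $n$ is odd. The term $T_2$ is a weak additional competition between maps.

After dropping a constant and rescaling $o$ by $2^{1/4}$, $P$ is a polynomial of the model (1), with $\gamma=0$, $\lambda_i>0$ and $\alpha,\beta\ge0$. The rescaling preserves $\mathcal M$ and leaves $z$ unchanged.

Three elementary lemmas prepare the minimization. Throughout, $\varphi_j=k_j\cdot x+\psi_j$ with $k_j=(\cos\theta_j,\sin\theta_j)$, and $\langle\cdot\rangle$ is the spatial mean. The first lemma is the familiar ground state of an odd antiferromagnetic ring of planar spins.

**Lemma 3.** *Write $\theta_{j+1}-\theta_j\equiv\pi/2+d_j \pmod\pi$ cyclically, with $|d_j|\le\pi/2$. Then*

$$
\sum_j\sin^2d_j\ge n\sin^2(\pi/2n),
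$$

*and the right side is less than $1/2$. Equality holds exactly when, for some $\theta_0$ and one choice of sign,*

$$
\theta_j\equiv\theta_0\pm j\Big(\frac\pi2+\frac\pi{2n}\Big)\pmod \pi. \tag{6}
$$

*Proof.* We have $n\sin^2(\pi/2n)<\pi^2/4n<1/2$. Since $n$ is odd, $\sum d_j\equiv\pi/2\pmod\pi$, so $\sum|d_j|\ge|\sum d_j|\ge\pi/2$. If $\sum\sin^2d_j<1/2$, then all $|d_j|<\pi/4$. On $[0,\pi/4]$ the function $\sin^2$ is increasing and strictly convex. Jensen's inequality gives the bound, with equality exactly when all $d_j=\pi/2n$ or all $d_j=-\pi/2n$. ∎

In (6), $\theta_{j+2}-\theta_j\equiv\pm\pi/n$, so the $n$ directions are distinct and equally spaced modulo $\pi$. After changes of sign, the $k_j$ are the vertices of a regular $n$-gon.

**Lemma 4.** *Let $k_1,\dots,k_n$ be pairwise nonparallel and let $D_j>0$. Let $X:\mathbb R^2\to\mathbb R^n$ be a finite sum of plane waves with unit wave vectors. Then $|X|^2=\sum_jD_j\cos^2\varphi_j$ if and only if $X=O\,(\sqrt{D_j}\cos\varphi_j)_{j=1}^n$ for a constant orthogonal matrix $O$.*

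*Proof.* Assume the identity, and write $X=\sum_kA_ke^{ik\cdot x}$ with $A_{-k}=\bar A_k$. The Fourier coefficients at $2k_j$ and at $0$ give

$$
A_{k_j}\cdot A_{k_j}=\tfrac14D_je^{2i\psi_j},\qquad \sum_k|A_k|^2=\tfrac12\sum_jD_j ,
$$

where the dot product is bilinear. Since $|A|^2\ge|A\cdot A|$, the modes $\pm k_j$ already exhaust the second sum. There are thus no other modes, and $A_{k_j}=\frac12\sqrt{D_j}\,e^{i\psi_j}e_j$ with $e_j$ a real unit vector. The coefficient at $k_j+k_l$ gives $e_j\cdot e_l=0$ for $j\ne l$. The converse is immediate. ∎

The third lemma is an instance of the derandomization idea of Bourgain [14].

**Lemma 5.** *For primes $n\to\infty$, let $z_n=\sum_j\zeta_j\cos\varphi_j$, with directions (6), arbitrary phases, and $\zeta_j\in\mathbb C=\mathbb R^2$. Suppose that $\max_j|\zeta_j|\to0$ and that $\sum_j\zeta_j\zeta_j^T\delta_{\theta_j}\to \mathrm{Id}\,d\theta/\pi$ weakly on $\mathbb R/\pi\mathbb Z$. Then the spatial law of $z_n$ tends to $\mathcal G$.*

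*Proof.* Since $n$ is prime, any $n-1$ of the $k_j$ are linearly independent over $\mathbb Q$. By Weyl's theorem, their phases are independent and uniform under the spatial law. The remaining term tends uniformly to zero. Lindeberg's theorem gives Gaussian finite-dimensional limits, with covariance

$$
\frac{\mathrm{Id}}{2\pi}\int_0^\pi\cos(k\cdot x)\,d\theta=\tfrac12J_0(|x|)\,\mathrm{Id}.
$$

The fields solve the Helmholtz equation and have bounded second moments, so interior estimates give tightness. ∎

*Proof of Theorem 1.* We may assume that $\mathcal N$ is defined by finitely many strict inequalities for the integrals of bounded continuous functions. It is then open and closed under mixtures.

Let $\mathcal M_0$ be the set of minimizers of $F_{T_0}$ on $\mathcal M$. Let $\mathcal M_1$ be the minimizers of $F_{T_1}$ on $\mathcal M_0$, and $\mathcal M_2$ the minimizers of $F_{T_2}$ on $\mathcal M_1$. By the Proposition, laws in $\mathcal M_0$ are carried by finite sums of plane waves. By the ergodic theorem they are mixtures of the spatial laws of such sums. It therefore suffices to minimize $\langle T_0\rangle$, $\langle T_1\rangle$ and $\langle T_2\rangle$ in turn over these sums.

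*Step 1: stripes.* If $o_j$ has power $p_l$ in its $l$-th direction and total power $p=\sum p_l$, then

$$
\langle o_j^4\rangle=3p^2-\tfrac32\sum_lp_l^2\ge\tfrac32p^2 .
$$

Hence $\langle(o_j^2-\frac34)^2\rangle\ge\frac32(p-\frac12)^2+\frac3{16}$. It follows that $\langle T_0\rangle\ge3n/16$, with equality exactly when

$$
o_j=\sin\varphi_j,\qquad |z|^2+|v|^2+|w|^2=\sum_j\cos^2\varphi_j . \tag{7}
$$

The vector $(z,v,w)$ has $n$ real components, so (7) can be satisfied for any directions and phases.

*Step 2: directions.* In $\langle T_1\rangle$, nonparallel neighbors contribute $\frac14\sin^2d_j$. Parallel neighbors contribute $\langle\cos^2\varphi_j\cos^2\varphi_{j+1}\rangle\ge\frac18$, which already exceeds the total $\frac n4\sin^2(\pi/2n)$ attained by (6). By Lemma 3, the minimizers are exactly the fields (7) with directions (6).

*Step 3: the OP map.* By Lemma 4, $(\operatorname{Re}z,\operatorname{Im}z,v,w)=O\,(\cos\varphi_j)_j$, where $O$ is an arbitrary orthogonal matrix. Let $p_j,a_j,b_j$ be the squared norms of the $z$, $v$ and $w$ parts of its $j$-th column. Then

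$$
p_j+a_j+b_j=1,\qquad \sum p_j=2,\qquad\sum a_j=n_1-1,\qquad\sum b_j=n_2-1 .
$$

For pairwise nonparallel unit wave vectors,

$$
\langle\cos\varphi_i\cos\varphi_j\cos\varphi_k\cos\varphi_l\rangle=\tfrac14(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})-\tfrac38\,\mathbf 1_{i=j=k=l}.
$$

Together with the orthogonality of the rows of $O$, this gives

$$
\langle|v|^2o_j^2\rangle=\frac{n_1-1}4-\frac{a_j}8,\qquad
\langle|z|^2(|v|^2+|w|^2)\rangle=\frac{n-2}2-\frac38\sum_jp_j(1-p_j),
$$

and the analogous formula for $\langle|w|^2o_j^2\rangle$. Therefore

$$
8\langle T_2\rangle=\text{const}+3\sum_jp_j^2-\sum_{I_1}a_j-\sum_{I_2}b_j .
$$

Write $\sum_{I_1}p_j=1+t$ and $\sum_{I_2}p_j=1-t$. The constraints imply

$$
\sum_{I_1}a_j\le n_1-1-\max(t,0),\qquad\sum_{I_2}b_j\le n_2-1-\max(-t,0).
$$

By Cauchy-Schwarz, with a new constant,

$$
8\langle T_2\rangle\ge\text{const}+|t|+\frac{3(1+t)^2}{n_1}+\frac{3(1-t)^2}{n_2}.
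$$

Since $6(1/n_2-1/n_1)=24/(n^2-1)<1$, the right side has its unique minimum at $t=0$. This value is attained exactly when $p_j=1/n_1$ and $b_j=0$ on $I_1$, and $p_j=1/n_2$ and $a_j=0$ on $I_2$.

In that case the rows of $v$ span a hyperplane of $\mathbb R^{I_1}$, and the rows of $w$ span a hyperplane of $\mathbb R^{I_2}$. The two rows of $z$ form an orthonormal basis of the span of the two unit normals. The entries of these normals have squares $p_j$. Such matrices $O$ exist, and every minimizer has

$$
z=e^{i\vartheta}\Big(\frac1{\sqrt{n_1}}\sum_{j\in I_1}\pm\cos\varphi_j+\frac i{\sqrt{n_2}}\sum_{j\in I_2}\pm\cos\varphi_j\Big) \tag{8}
$$

for some constant $\vartheta$ and some signs.

*Step 4: the Gaussian limit.* By (6), each residue class of $j$ modulo 4 fills an arc of length $\pi/2+O(1/n)$ with spacing $2\pi/n$. Up to $O(1/n)$, the odd classes fill one half of $\mathbb R/\pi\mathbb Z$ and the even classes fill the other. Each of $I_1$ and $I_2$ consists of one odd and one even class, so the directions in each become equidistributed.

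Lemma 5 thus applies to every sequence of fields (8). We fix $n$ so large that all of them have their spatial law in $\mathcal N$. The law of $z$ then lies in $\mathcal N$ throughout $\mathcal M_2$.

*Step 5: finite couplings.* Put $G=F_{T_1}+\delta F_{T_2}\ge0$. Let $\mu_\epsilon$ minimize $F_{T_0}+\epsilon G$ on $\mathcal M$, and let $\nu$ minimize $G$ on $\mathcal M_0$. Comparing the two gives

$$
G(\mu_\epsilon)\le G(\nu),\qquad F_{T_0}(\mu_\epsilon)\le\min F_{T_0}+\epsilon G(\nu).
$$

By compactness and lower semicontinuity, the $\mu_\epsilon$ accumulate, as $\epsilon\to0$, only at minimizers of $G$ on $\mathcal M_0$. The same argument on the compact set $\mathcal M_0$ shows that those minimizers accumulate only in $\mathcal M_2$ as $\delta\to0$. We can therefore fix first $\delta>0$ and then $\epsilon>0$ so that the law of $z$ lies in $\mathcal N$ for every minimizer of $F_P$.

If $M>2n-2$, we add uncoupled maps. The functional then splits into a sum, and the conclusion is unchanged.

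Finally, suppose that Theorem 1 failed along a sequence of parameters with $\alpha,\beta\ge0$ tending to the chosen ones, with $r\to0$ and with excess mean energy tending to zero. Lemma 1 would give a minimizer of $F_P$ whose law of $z$ is outside the open set $\mathcal N$. This is a contradiction. The conclusion thus holds, for some $r_0$, in a relative neighborhood of the chosen parameters. That neighborhood contains an open set with all $\alpha_{ij},\beta_{ij}>0$ that meets $\gamma=0$. ∎

For Theorem 3 we replace the successive selection steps by constraints that can all be satisfied at once.

*Proof of Theorem 3.* Let $n\ge7$ be prime and $K=(n-1)/2$. Cut the sequence of indices $2,4,\dots,2n \pmod n$ into consecutive blocks $G_1,\dots,G_K$, the last of length three and the others of length two. Put $D_j^p=2/(1+K)$ for $j\in G_p$ and $D_j^p=2$ otherwise.

The scalar maps are $o,\tilde o\in\mathbb R^n$ and $v^1,\dots,v^K\in\mathbb R^{n-2}$. With $\partial=\partial_1+i\partial_2$ and $g_j=(\partial o_j)^2+(\partial\tilde o_j)^2$, set

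$$
P=\sum_j(o_j^2+\tilde o_j^2-1)^2+\sum_j\Big[\operatorname{Re}(g_j\bar g_{j+1})+\cos\frac\pi n\,|g_j|^2\Big]+\sum_p\Big(|z|^2+|v^p|^2+\sum_jD_j^p(o_j^2-1)\Big)^2 .
$$

This polynomial belongs to the stated class, because for real fields $f,f'$

$$
\operatorname{Re}\big[(\partial f)^2\overline{(\partial f')^2}\big]=2(\nabla f\cdot\nabla f')^2-|\nabla f|^2|\nabla f'|^2 .
$$

The middle sum is a circulant form in $g$ with eigenvalues $\cos(2\pi l/n)+\cos(\pi/n)$. These are nonnegative since $n$ is odd. Hence $P\ge0$, and $P$ is admissible.

We determine the finite sums of plane waves on the critical circle for which $P\equiv0$. The first sum vanishes when $|\tilde o_j+io_j|=1$. A trigonometric polynomial of constant modulus is a single plane wave. Otherwise its two extreme wave vectors in a generic direction would produce a nonconstant term in its squared modulus. Thus $o_j=\sin\varphi_j$, $\tilde o_j=\cos\varphi_j$ and $g_j=e^{2i\theta_j}$.

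The middle sum now equals $2[\sum\sin^2d_j-n\sin^2(\pi/2n)]$. By Lemma 3, it vanishes exactly for the directions (6).

By Lemma 4, the last sum vanishes for a suitable choice of the $v^p$ exactly when

$$
z=\sum_j\zeta_j\cos\varphi_j,\qquad \sum_j\zeta_j\zeta_j^T/D_j^p=\mathrm{Id}\quad\text{for all }p .
$$

Put $\Gamma_p=\sum_{j\in G_p}\zeta_j\zeta_j^T$ and $\Gamma=\sum_p\Gamma_p$. The conditions read $\Gamma+K\Gamma_p=2\,\mathrm{Id}$. Summing over $p$ gives $\Gamma=\mathrm{Id}$, so they are equivalent to $\Gamma_p=\mathrm{Id}/K$ for all $p$. This can be satisfied by two orthogonal vectors in each block.

The least mean energy is therefore zero for every $r>0$. By the lower semicontinuity used in Lemma 1, each spatial law of a ground state lies in $\mathcal M$ and has $F_P=0$. By the Proposition, it is carried by the fields just described.

Each block consists of adjacent directions, and $|\zeta_j|^2\le2/K$. Lemma 5 applies, so for large $n$ all these laws of $z$ lie in $\mathcal N$, chosen as before to be closed under mixtures.

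Suppose that $z$ has a period $y$. The fields carrying its spatial laws have the same period. Each $\Gamma_p$ has rank two, so at most one $\zeta_j$ vanishes. Hence $k_j\cdot y\in2\pi\mathbb Z$ for at least $n-1$ vertices of the regular $n$-gon. The vertices sum to zero, so this holds for all of them. Three consecutive vertices satisfy $k'+k''=2\cos(2\pi/n)\,k$, and $\cos(2\pi/n)$ is irrational. Thus $k\cdot y=0$ for every vertex, and $y=0$. ∎

Our results show that the mechanism proposed in [7] is possible: geometric frustration among locally coupled maps can select a non-crystalline OP map with a pinwheel density arbitrarily close to $\pi$. In the model (5), frustrated orthogonality spreads the scalar maps over many directions. Uniform total selectivity passes these modes to the remaining maps, and weak competition distributes the OP map evenly over them. The value $\pi$ then follows from the central limit theorem. An aperiodic optimal layout with this density therefore does not by itself imply long-range interactions.

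The construction does not show that the cortex uses this mechanism. It needs many maps and a hierarchy of coupling strengths, and we give no estimate of the size of the open set in Theorem 1. We also do not show that development from random initial conditions reaches the ground states. Theorem 2 does not cover the eighth-order coupling ($m=2$) simulated in [7,9].

Within the quartic class, Theorems 1 and 2 together settle when Gaussian statistics can be optimal near threshold. They can be approached arbitrarily closely if the number of coupled maps is allowed to grow, and they cannot if it is bounded.
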